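# The Earliest Time for Confidential Average Consensus on Unknown Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidential push-sum algorithm of Gao and Wang masks the initial values for a preset number of iterations, so it depends on honest agents having met by that deadline. This paper asks how soon an agent can learn the average when no deadline is available. The $N$ agents know their out-degrees but not who receives their messages. On every graph sequence, any $t\ge1$ honest-but-curious agents must obtain no information beyond the average. We answer the question for each sequence and each agent through an explicit quantity, the *certified connectivity* of the agent's causal past. While it is at most $t$, no confidential algorithm gives the agent any information about the other initial values. As soon as it exceeds $t$, one fixed algorithm with real messages of unlimited precision gives the agent the exact average. For initial values on a finite grid, a second algorithm with messages of polynomial length is late by at most two flooding times. For $t\le N-3$, no algorithm with finite messages, however long, improves the factor two. Finally, when $t$ is part of the input, deciding whether the earliest time is at most 2 is coNP-complete.

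## I. Introduction

Average consensus lets $N$ agents compute the mean of their initial values using only messages between neighbors. On directed graphs that change with time, the standard method is push-sum [2], which requires an agent to know only its current out-degree. Its messages, however, reveal the initial values, which is unacceptable when these are votes, costs or personal measurements.

Several remedies are known. Independent noise gives differential privacy at a loss of accuracy [3]. Noise that cancels over time keeps the limit exact while restricting what can be estimated [4]. Perfect confidentiality comes from masks that cancel across the network. On a fixed graph, such masks protect against $t$ colluding agents if the graph is $(t+1)$-connected [5], and this connectivity may be measured without regard to edge directions [6]. Secure communication and computation have also been studied on known directed networks and known interaction patterns [7], [8]. Closer to our setting, Damgård et al. [9], [10] let an adversary choose the graph in every round, subject to a connectivity promise for each round. They show that connectivity $t+1$ is necessary and sufficient for private communication against $t$ passive parties, and [10] achieves polynomial round and communication complexity.

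Gao and Wang [1] brought masking to time-varying directed graphs that need not be connected at any single iteration. Their agents exchange random values in iterations $0,\dots,K$ and then run push-sum. They prove that an agent is protected if it has an honest neighbor by iteration $K$, and exposed if it never has one. The deadline $K$ must be fixed in advance, and a sender that knows only its out-degree cannot see where its random values go. This raises a question. *If there is no deadline, and confidentiality must hold whatever the network does, what is the earliest time at which a given agent can learn the average on a given graph sequence?*

This paper answers the question for perfect confidentiality against $t$ honest-but-curious agents, with the graph sequence fixed independently of the execution. The contributions are as follows.

1. We give a formula for the earliest time $\tau_r^*$ of each agent $r$. One algorithm, with messages of unlimited precision, attains it for all agents on all sequences (Theorem 1).
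2. Before $\tau_r^*$, agent $r$ learns nothing about the other initial values under any confidential algorithm (Theorem 2). Asymptotic algorithms therefore cannot offer even a rough estimate sooner.
3. For initial values on a grid, messages of polynomial length suffice to finish by $\tau_r^*+2\Delta$, where $\Delta$ is the flooding time, which the agents do not know (Theorem 3). For $t\le N-3$, the coefficient 2 is optimal among all algorithms with finite messages (Theorem 4).
4. With $t$ part of the input, deciding whether $\tau_r^*\le2$ is coNP-complete (Theorem 5).

The results cited above concern a known network or a class of networks satisfying a promise. To our knowledge, the optimal time on each individual unknown sequence has not been determined before. The idea of a protocol that is fastest in every run, described through what the agents know, is due to Dwork and Moses [11] and Moses and Tuttle [12]. The latter also found that such optimality can be NP-hard. Related questions for dynamic networks appear in [13], [14]. These four works have no confidentiality requirement.

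## II. Preliminaries and Problem Formulation

### A. Graph Representation

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a sequence $\mathcal G=\{\mathcal G(k)\}_{k\ge0}$ of directed graphs without self edges or parallel edges. Throughout, $1\le t\le N-2$. A graph on $\mathcal V$ is *$(t+1)$-connected* if, with directions ignored, it stays connected after the deletion of any $t$ or fewer agents.

At iteration $k$, agent $i$ reaches its out-neighbors through ports numbered $1,\dots,D_i^{out}(k)$. The assignment of out-neighbors to ports is part of $\mathcal G$ and may change at every iteration. A *transmission* is named by its label $e=(i,k,l)$, consisting of the sender, the iteration and the port.

**Assumption 1.** Each agent knows $N$, $t$, its own index, the iteration number and its current out-degree. It is not told which agent is behind a port. Each transmission is delivered within its iteration, together with its label, and is seen by no third agent. The sequence $\mathcal G$ does not depend on the initial values or on the agents' random choices.

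The *event* $(i,k)$ is agent $i$ at time $k$, after it has received the messages of iteration $k-1$ and learned $D_i^{out}(k)$. A transmission from $i$ to $j$ at iteration $k$ *starts* at $(i,k)$ and *ends* at $(j,k+1)$. Transmissions and the arcs $(i,k)\to(i,k+1)$ define the usual causal order [15]. The *past* of an event consists of the event itself and all events with a directed path to it.

The *record* of an event lists the events in its past, with the out-degree and the labels of the incoming transmissions of each. Records are finite objects that depend only on $\mathcal G$. If agents attach their records to their messages, every agent always knows its own record.

The *flooding time* $\Delta$ of $\mathcal G$ is the least integer such that $(i,k)$ is in the past of $(j,k+\Delta)$ for all $i,j,k$. It is infinite if there is no such integer. It is finite under the connectivity assumptions of [1].

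### B. Zero-Sum Masking

**Assumption 2.** The initial values $x_i$ lie in a known set $\mathcal X$. This is either an interval $[a,b]$ or a grid of $L+1$ equally spaced points from $a$ to $b$, where $a<b$ and $L\ge1$.

We encode $x_i$ as an element $s_i$ of a group $\mathbb K$. For the interval, let $\mathbb K=\mathbb R/\mathbb Z$ and $s_i=(x_i-a)/(2N(b-a))$. For the grid, let $\mathbb K=\mathbb Z_p$ with a prime $p>NL$, and let $s_i=L(x_i-a)/(b-a)$. In both cases $\sum_i s_i\in\mathbb K$ determines the average $\bar x$.

As in [1], [5], [6], a random key is subtracted by its sender and added by its recipient. We need the standard property of these masks in the following form.

**Lemma 1.** Let $\mathbf C$ be the incidence matrix of a finite directed multigraph on $\mathcal V$, let $\mathbf z$ have independent uniform entries in $\mathbb K$, and let $J\subseteq\mathcal V$. Suppose that $\mathbf s,\tilde{\mathbf s}\in\mathbb K^N$ have the same sum over each weakly connected component contained in $J$. Then $(\mathbf s+\mathbf C\mathbf z)_J$ and $(\tilde{\mathbf s}+\mathbf C\mathbf z)_J$ have the same law.

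*Proof:* Every other component has a vertex outside $J$. Hence some $\mathbf d\in\mathbb K^N$ agrees with $\tilde{\mathbf s}-\mathbf s$ on $J$ and sums to zero on every component. Solve $\mathbf C\mathbf z'=\mathbf d$ by removing the leaves of a spanning forest one at a time. The claim follows because $\mathbf z+\mathbf z'$ has the same law as $\mathbf z$. ∎

### C. Problem Formulation

Each agent has a private random seed, and the seeds are independent. The *information set* $\mathcal I_i(k)$ consists of $x_i$, the seed of $i$, its out-degrees up to time $k$, and the labelled messages it has received by time $k$. An *algorithm* specifies the messages and outputs of $(i,k)$ as measurable functions of $\mathcal I_i(k)$. Seeds and messages take values in standard Borel spaces. An algorithm has *finite messages* if every message is a finite bit string, with no bound on its length.

For $\mathcal A\subseteq\mathcal V$, write $\mathcal I_{\mathcal A}(k)=(\mathcal I_i(k))_{i\in\mathcal A}$. Two vectors in $\mathcal X^N$ are *$\mathcal A$-equivalent* if they agree on $\mathcal A$ and have the same sum.

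**Definition 1.** An algorithm is *$t$-confidential* if, for every sequence $\mathcal G$, every $k$ and every $\mathcal A$ with $|\mathcal A|\le t$, any two $\mathcal A$-equivalent vectors give $\mathcal I_{\mathcal A}(k)$ the same law.

**Remark 1.** This is the perfect privacy of [5], required on all sequences. Every finite prefix of a sequence can be continued by complete graphs, and the continuation satisfies the assumptions of [1] for some intercommunication bound $T$. Requiring confidentiality only on such well-connected sequences therefore gives the same definition. What matters is that the agents know no bound on $T$.

## III. The Time-Optimal Algorithm and Performance Analysis

In this section we define the earliest time, give an algorithm that attains it, and show that nothing can be learned sooner.

### A. Certified Connectivity

Fix $\mathcal G$ and an event $(r,\tau)$, and let $\mathcal C$ be its past. A transmission is *useful* if it ends in $\mathcal C$.

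For a nonempty set $S$ of agents, let $\mathcal C_S$ be the events of $\mathcal C$ that belong to agents in $S$. Let $\mathcal P_S\subseteq\mathcal C$ be the union of their pasts. This is the part of the network that the members of $S$ have jointly heard about while they can still influence $(r,\tau)$. A transmission is *$S$-confirmed* if it ends in $\mathcal P_S$. We use three quantities:

- $\Gamma(S)$ is the set of agents outside $S$ that are joined to an agent of $S$, in either direction, by an $S$-confirmed transmission.
- $\nu_S(i,k)$ is the number of transmissions starting at $(i,k)$ that are useful but not $S$-confirmed.
- $\Omega_k(S)=\{j:(j,k+1)\notin\mathcal P_S\}$ is the set of agents whose receptions at iteration $k$ have not been reported to $S$.

**Definition 2.** The *certified boundary* of $S$ is

$$
B(S)=\max\Big\{|\Gamma(S)|,\ \max_{(i,k)\in\mathcal C_S}\big(\nu_S(i,k)+|\Gamma(S)\setminus\Omega_k(S)|\big)\Big\},\tag{1}
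$$

with $B(S)=0$ if $\mathcal C_S$ is empty. The *certified connectivity* of $(r,\tau)$ is

$$
\kappa(r,\tau)=\min\{B(S): S\ne\emptyset,\ B(S)<N-|S|\},\tag{2}
$$

with $\kappa(r,\tau)=N-1$ if no set qualifies. Finally,

$$
\tau_r^*=\inf\{\tau:\kappa(r,\tau)>t\}.\tag{3}
$$

**Remark 2.** If $B(S)$ were the number of neighbors of $S$ in a fixed graph, (2) would be the vertex connectivity. Formula (1) counts only neighbors for which there is evidence. Its second term includes evidence from silence: an agent whose report on iteration $k$ omits a transmission did not receive it, so someone else did. Note that $\kappa(r,\tau)$ depends only on the record of $(r,\tau)$.

To interpret (1), take $\mathcal A\subseteq\mathcal V\setminus S$ and a second sequence $\mathcal G'$. Consider the following conditions, in which $\mathcal C_S$, $\mathcal P_S$ and usefulness refer to $\mathcal G$.

- **(T1)** Each event of $\mathcal P_S$ has the same out-degree and incoming transmissions in $\mathcal G'$ as in $\mathcal G$. Equivalently, each event of $\mathcal C_S$ has the same record in both.
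- **(T2)** Each transmission ending in $\mathcal C_S$ has its sender in $S\cup\mathcal A$.
- **(T3)** Each useful transmission that goes from $S$ to $\mathcal V\setminus S$ in $\mathcal G$ is delivered to $\mathcal A$ in $\mathcal G'$.

We say that $\mathcal A$ *traps* $S$ at $(r,\tau)$ if $S\cup\mathcal A\ne\mathcal V$ and (T1)–(T3) hold for some $\mathcal G'$. In that case $S$ cannot rule out that all its useful traffic passes through $\mathcal A$.

**Lemma 2.** The least size of a set $\mathcal A\subseteq\mathcal V\setminus S$ for which (T1)–(T3) can be met is $B(S)$. Consequently, $\kappa(r,\tau)\le t$ if and only if some set of at most $t$ agents traps some nonempty set at $(r,\tau)$.

*Proof:* Write $\Gamma=\Gamma(S)$ and $\Omega_k=\Omega_k(S)$. For $(i,k)\in\mathcal C_S$, the transmissions counted by $\nu_S(i,k)$ end in $\mathcal C\setminus\mathcal P_S$. Their recipients are therefore distinct agents of $\Omega_k\setminus S$, so

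$$
\nu_S(i,k)\le|\Omega_k\setminus S|\qquad\text{and hence}\qquad B(S)\le N-|S|.\tag{4}
$$

**Part 1: At least $B(S)$ agents are needed.** Suppose (T1)–(T3) hold. By (T1), $S$-confirmed transmissions have the same recipients in both sequences. Thus (T2) and (T3) give $\Gamma\subseteq\mathcal A$.

By (T3), the transmissions counted by $\nu_S(i,k)$ go to distinct agents of $\mathcal A$ in $\mathcal G'$. By (T1) they do not end in $\mathcal P_S$, so these agents lie in $\Omega_k$. Therefore $|\mathcal A|\ge\nu_S(i,k)+|\Gamma\setminus\Omega_k|$, and $|\mathcal A|\ge B(S)$.

**Part 2: $B(S)$ agents suffice.** The sets $\Omega_k$ increase with $k$. We can thus order the agents outside $S\cup\Gamma$ so that each $\Omega_k\setminus(S\cup\Gamma)$ is an initial segment. Form $\mathcal A$ by adding the first $B(S)-|\Gamma|$ of them to $\Gamma$, which is possible by (4).

Fix $(i,k)\in\mathcal C_S$. Either $\mathcal A$ contains $\Omega_k\setminus S$, or all added agents lie in $\Omega_k$ and $|\mathcal A\cap\Omega_k|=B(S)-|\Gamma\setminus\Omega_k|$. By (4) in the first case and (1) in the second,

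$$
|\mathcal A\cap\Omega_k|\ge\nu_S(i,k).
$$

Hence some permutation of $\Omega_k\setminus\{i\}$ moves the recipients counted by $\nu_S(i,k)$ into $\mathcal A$. Extend it by the identity and apply it to the recipients of all ports of $(i,k)$.

Doing this for every $(i,k)\in\mathcal C_S$ defines $\mathcal G'$. No out-degree changes, and no transmission ending in $\mathcal P_S$ is created or removed, so (T1) holds. Conditions (T2) and (T3) follow from $\Gamma\subseteq\mathcal A$ and the choice of the permutations.

The last assertion follows from (2), since $S\cup\mathcal A\ne\mathcal V$ means $|\mathcal A|<N-|S|$. ∎

### B. Time-Optimal Average Consensus Algorithm

A *certificate* is the record of an event, on any graph sequence, whose certified connectivity exceeds $t$. There are countably many certificates. Every agent $i$ has an event in every certificate, since otherwise $B(\{i\})=0$.

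For a certificate $R$, let $\lambda_i(R)$ be the time of the last event of $i$ in $R$. Let $\mathrm{in}_i(R)$ and $\mathrm{out}_i(R)$ be the transmissions that $R$ lists with recipient $i$ and with sender $i$, respectively.

The algorithm runs an independent masking for every certificate. An agent takes part in one of them at the last useful moment, and only if everything it has seen agrees with that certificate.

---

**Algorithm 1: Time-optimal confidential average consensus**

The seed of agent $i$ consists of independent uniform keys $z_e^R\in\mathbb K$, one for each certificate $R$ and each possible label $e$ with sender $i$. At time $k$, agent $i$ does the following.

1. It updates its record and stores the keys and released values it has received.
2. For each $R$ such that $\lambda_i(R)=k$ and its own record equals the record of $(i,k)$ within $R$, it *releases*
$$
y_i^R=s_i+\sum_{e\in\mathrm{in}_i(R)}z_e^R-\sum_{e\in\mathrm{out}_i(R)}z_e^R.\tag{5}
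$$
3. If it holds $y_1^R,\dots,y_N^R$ for some $R$, it decodes their sum and outputs the result.
4. On each transmission $e$ of iteration $k$, it sends its record, all released values it holds (with their indices), and the keys $(z_e^R)_R$ of that transmission. Keys are never forwarded.

---

When the test in step 2 succeeds, agent $i$ has received every transmission in $\mathrm{in}_i(R)$, so it can evaluate (5).

**Remark 3.** A message contains countably many group elements. It can be coded as one real number, but only with unlimited precision, so Algorithm 1 is a benchmark rather than a practical method. Theorem 4 shows that this is unavoidable when $t\le N-3$. If $\mathcal X$ is a grid and optimality is wanted only up to a fixed time, finitely many certificates suffice and the messages are finite.

### C. Convergence and Confidentiality Analysis

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is $t$-confidential and all its outputs equal $\bar x$. On every graph sequence, each agent $r$ with $\tau_r^*<\infty$ outputs by time $\tau_r^*$.

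*Proof:* **Part 1: Convergence.** Each key in (5) occurs once with each sign. Hence $\sum_i y_i^R=\sum_i s_i$, and every output is correct.

Let $R$ be the actual record of $(r,\tau_r^*)$. It is a certificate, and each agent $i$ passes its test at $(i,\lambda_i(R))$. That event lies in the past of $(r,\tau_r^*)$, so $y_i^R$ reaches $r$ in time.

**Part 2: Confidentiality.** Denote the actual sequence by $\mathcal G'$, and fix $\mathcal A$ with $|\mathcal A|\le t$. The records, and the pattern in which values are released and forwarded, depend only on $\mathcal G'$. So the information of $\mathcal A$ is a function of $\mathbf x_{\mathcal A}$ and of one block of data for each certificate $R$. This block consists of the keys $z_e^R$ generated by or delivered to $\mathcal A$, and the values $y_i^R$ released by agents outside $\mathcal A$. For fixed $\mathbf x$ the blocks are independent, so it suffices to treat one.

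Let $R$ be the record of $(r,\tau)$ on a sequence $\mathcal G$. Let $J$ be the set of agents outside $\mathcal A$ that release a value for $R$ when the algorithm runs on $\mathcal G'$. Call a transmission listed in $R$ *exposed* if its sender is in $\mathcal A$ or it is delivered to $\mathcal A$ in $\mathcal G'$. Form a multigraph on $\mathcal V$ from the unexposed transmissions of $R$, using the endpoints listed in $R$.

Let $S\subseteq J$ be a component of this multigraph. We verify (T1)–(T3).

- All agents of $S$ passed the test in step 2, which gives (T1).
- A transmission of $R$ entering $S$ from outside is exposed. By (T1) it is delivered to $S$ in $\mathcal G'$, so its sender is in $\mathcal A$. This gives (T2).
- A transmission of $R$ leaving $S$ is exposed and its sender is not in $\mathcal A$. It is therefore delivered to $\mathcal A$ in $\mathcal G'$. This gives (T3).

Since $R$ is a certificate, Lemma 2 forces $S=\mathcal V\setminus\mathcal A$.

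Now condition on the keys known to $\mathcal A$, and absorb the exposed keys in (5) into $\mathbf s$ as a fixed shift. The unexposed keys remain independent and uniform. Any two $\mathcal A$-equivalent vectors have the same encoded sum over $\mathcal V\setminus\mathcal A$, which is the only possible component inside $J$. By Lemma 1, they give $(y_i^R)_{i\in J}$ the same conditional law. ∎

### D. Optimality Analysis

We first recall a standard property of two-party protocols, which underlies the impossibility results in [17]. We include a proof because our messages may be continuous.

**Lemma 3.** Two parties have inputs $\xi,\zeta\in\{0,1\}$, respectively, and independent seeds. They exchange finitely many messages in a fixed order. Each message is a function of the speaker's input and seed and of the earlier messages. Let $Z$ be the transcript.

(a) The conditional law of either party's seed given $Z$ has a version that does not depend on the other party's input.

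(b) If $Z$ has the same law under $(\xi,\zeta)=(0,0)$ and $(1,1)$, then it has that law under all four input pairs.

*Proof:* We show by induction that, given any prefix of the transcript, the two seeds are independent, and the law of each is a kernel that depends only on the prefix and its owner's input. This is true for the empty prefix. For the next message, disintegrate the speaker's kernel along the function defining that message. This can be done measurably in the prefix, as the spaces are standard Borel. The other party's kernel is unchanged. This proves (a).

The same argument shows that message $n$ has a conditional law $q_n^c(\cdot\mid z_{<n})$ that depends only on the prefix and the speaker's input $c$. Let $\mu$ be the common law in (b). By uniqueness of conditional laws, $q_n^0=q_n^1$ for $\mu$-almost every prefix. Induction on $n$ now shows that every input pair produces $\mu$. ∎

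Given $\mathcal G$, $(r,\tau)$ and $S$, the *crossing transcript* $Z$ lists the contents of the useful transmissions between $S$ and $\mathcal V\setminus S$, in order of time. It is the transcript of a two-party protocol in which one party simulates $\mathcal C_S$ and the other simulates $\mathcal C\setminus\mathcal C_S$. In particular, $\mathcal I_r(\tau)$ is a function of $Z$ and of the seeds and initial values on the side containing $r$.

**Lemma 4.** Suppose that $\mathcal A$ traps $S$ at $(r,\tau)$, that $|\mathcal A|\le t$, and that $\mathbf x,\tilde{\mathbf x}$ are $\mathcal A$-equivalent. Under a $t$-confidential algorithm, $Z$ has the same law for all four vectors that combine $\mathbf x_S$ or $\tilde{\mathbf x}_S$ with $\mathbf x_{\mathcal V\setminus S}$ or $\tilde{\mathbf x}_{\mathcal V\setminus S}$.

*Proof:* Let $\mathcal G'$ satisfy (T1)–(T3). Run the algorithm on $\mathcal G$ and on $\mathcal G'$ with the same initial values and seeds. By (T1) and induction on time, each event of $\mathcal P_S$ has the same information set in both runs. Every transmission in $Z$ starts in $\mathcal P_S$, so its content is the same in both runs.

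On $\mathcal G'$, each of these transmissions is sent or received by $\mathcal A$, by (T2) and (T3). Thus $Z$ is a function of $\mathcal I_{\mathcal A}(\tau)$ on $\mathcal G'$. It therefore has the same law under $\mathbf x$ and $\tilde{\mathbf x}$, and Lemma 3(b) completes the proof. ∎

**Theorem 2.** Under Assumptions 1 and 2, suppose that $\kappa(r,\tau)\le t$ on $\mathcal G$. Then, for every $t$-confidential algorithm, the law of $\mathcal I_r(\tau)$ on $\mathcal G$ depends on $\mathbf x$ only through $x_r$.

*Proof:* By Lemma 2, some $\mathcal A$ with $|\mathcal A|\le t$ traps some $S$. Choose one agent in $S$ and one outside $S\cup\mathcal A$. Name them $i$ and $j$ so that $j$ is on the same side of the partition $\{S,\mathcal V\setminus S\}$ as $r$. Then $i\ne r$, while $j=r$ is allowed.

Call $\delta$ *small* if $|\delta|\le(b-a)/2$ in the interval case, or $|\delta|=(b-a)/L$ in the grid case. For any $y\in\mathcal X$ and small $\delta$, one of $y\pm\delta$ lies in $\mathcal X$. Any two points of $\mathcal X$ are joined by finitely many small steps. Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors.

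**Part 1: The law does not depend on $x_i$.** Let $\mathbf x$ and $\mathbf x+\delta\mathbf e_i$ lie in $\mathcal X^N$, with $\delta$ small. After exchanging the two vectors and negating $\delta$ if necessary, we may assume $x_j-\delta\in\mathcal X$.

The vectors $\mathbf x$ and $\mathbf x+\delta\mathbf e_i-\delta\mathbf e_j$ are $\mathcal A$-equivalent. By Lemma 4, $Z$ has the same law under $\mathbf x$ and $\mathbf x+\delta\mathbf e_i$. By Lemma 3(a), the same is true of $Z$ jointly with the seeds on the side of $r$, and hence of $\mathcal I_r(\tau)$. Chaining small steps proves the claim.

**Part 2: The law does not depend on $x_n$ for $n\notin\{i,r\}$.** To change $x_n$ by a small $\delta$, first move $x_i$ to a value $y$ with $y-\delta\in\mathcal X$. Next transfer $\delta$ from $x_i$ to $x_n$. Finally restore $x_i$. The first and last moves preserve the law by Part 1. The middle move preserves it by confidentiality against $\{r\}$. ∎

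**Remark 4.** Theorems 1 and 2 show that the transition is abrupt. Before $\tau_r^*$, any estimate of agent $r$ has the same law when all other agents hold $a$ as when they all hold $b$. Its worst-case expected error is thus at least $(N-1)(b-a)/(2N)$, which can be achieved without communication. From $\tau_r^*$ on, the error can be zero. The two theorems also imply that $\kappa(r,\tau)>t$ for all $\tau\ge\tau_r^*$.

## IV. The Cost of Finite Messages and Efficient Computation

### A. Finite-Message Algorithm

Let $\mathcal X$ be a grid. Fix a prime $p$ larger than $\max\{2^{N^2},NL\}$ and at most twice that number.

The *note* of an ordered pair $(i,j)$ consists of $j$ and the label of the first transmission from $i$ to $j$. Agent $j$ creates it on receiving that transmission. Notes are sorted by iteration, then by sender, then by recipient. A set $F$ of notes is regarded both as a set of transmissions and as a graph on $\mathcal V$. Let $c_F\in\mathbb Z_p$ be the integer whose binary digits are the adjacency matrix of this graph.

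---

**Algorithm 2: Confidential average consensus with finite messages**

At time $k$, agent $i$ does the following.

1. It creates any new notes and stores everything it has received.
2. It finds the shortest initial segment $F$ of its sorted notes that is $(t+1)$-connected. If $F$ exists and it has not used $F$ before, it releases
$$
y_i^F=s_i+\sum_{e\in\mathrm{in}_i(F)}g_e(c_F)-\sum_{e\in\mathrm{out}_i(F)}g_e(c_F),
$$
indexed by $(i,c_F)$. Here $g_e$ is the polynomial sent on transmission $e$ in step 4.
3. If it holds $y_1^F,\dots,y_N^F$ for some $F$, it decodes their sum and outputs the result.
4. On each transmission $e$ of iteration $k$, it sends all notes and released values it holds. It also sends and stores a fresh uniformly random polynomial $g_e$ over $\mathbb Z_p$ of degree less than $N^3$. Polynomials are never forwarded.

---

Let $\tau_c$ be the least $\tau$ for which the union of $\mathcal G(0),\dots,\mathcal G(\tau-1)$ is $(t+1)$-connected.

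**Theorem 3.** Under Assumptions 1 and 2 with $\mathcal X$ a grid, Algorithm 2 is $t$-confidential. Its messages at iteration $k$ have $O(N^5+N^3\log L+N^2\log(k+2))$ bits. If $\tau_c$ and $\Delta$ are finite, each agent $r$ outputs $\bar x$ by time

$$
\tau_c+2\Delta\le\tau_r^*+2\Delta .
$$

*Proof:* There are at most $N(N-1)$ notes, and each agent's list only grows. Hence fewer than $N^3$ values are ever released, which gives the message length. The sets $F$ that occur depend only on $\mathcal G$. They have distinct codes $c_F$, because an ordered pair determines its note.

The values of a uniform polynomial of degree less than $N^3$ at fewer than $N^3$ distinct points are independent and uniform. Fix $\mathcal A$ with $|\mathcal A|\le t$, and condition on the polynomials generated by or delivered to $\mathcal A$. The values $g_e(c_F)$, over all occurring $F$ and all $e$ with both ends outside $\mathcal A$, remain independent and uniform. Each $F$ is connected on $\mathcal V\setminus\mathcal A$. Applying Lemma 1 to each $F$, with $J=\mathcal V\setminus\mathcal A$, proves confidentiality.

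The masks cancel, so all outputs are correct. The notes of iterations before $\tau_c$ are created by time $\tau_c$ and known to everyone by time $\tau_c+\Delta$. They precede all other notes and form a $(t+1)$-connected graph. At time $\tau_c+\Delta$, all agents therefore select the same $F$. Their released values reach everyone by time $\tau_c+2\Delta$.

Finally, let $\tau<\tau_c$. Deleting some set $\mathcal A$ of at most $t$ agents leaves the union of the first $\tau$ graphs disconnected. Then $\mathcal A$ traps any remaining component at $(r,\tau)$, with $\mathcal G'=\mathcal G$. Lemma 2 gives $\tau_c\le\tau_r^*$. ∎

**Remark 5.** The order of operations (keys, then receipts, then masked values) follows the passive protocol of [10]. The polynomials allow agents to act on different tentative graphs without reusing a mask. As a result, no connectivity promise and no bound on $\Delta$ is needed. Together with Theorem 2, we also obtain $\tau_c\le\tau_r^*\le\tau_c+2\Delta$.

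### B. Delay Analysis

We next show that the delay of two flooding times cannot be reduced by longer messages or by more computation.

**Theorem 4.** Under Assumptions 1 and 2, let $t\le N-3$. Fix a $t$-confidential algorithm with finite messages, and let $\varepsilon>0$. There are an integer $M$, an agent $r$, and two vectors $\mathbf x,\tilde{\mathbf x}\in\{a,b\}^N$ with different averages, with the following property. For every integer $\Delta\ge M+3$, there is a sequence with flooding time $\Delta$, complete from some iteration on, on which

1. $\tau_r^*\le M$, and
2. the laws of $\mathcal I_r(2\Delta-2)$ under $\mathbf x$ and $\tilde{\mathbf x}$ have total variation distance at most $\varepsilon$.

*Proof:* Partition $\mathcal V$ into $S=\{u,w\}$, a set $\mathcal A$ of size $t$, and a nonempty set $Q$. Fix $h\in\mathcal A$ and $r\in Q$. Let $\mathbf x=(a,\dots,a)$, and let $\tilde{\mathbf x}$ differ from it only in $\tilde x_w=b$. Put $\theta=\Delta-2$.

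Define $\mathcal G_{\alpha,\beta}$ by the following table. Unlisted iterations have no edges, and ports are numbered in increasing order of recipient.

| Iteration | Edges |
|---|---|
| $0$ | complete directed graphs on $S\cup\mathcal A$ and on $Q\cup\mathcal A$ |
| $1$ | from each agent of $Q\setminus\{r\}$ to $r$ |
| $\alpha$ | from $u$ to $r$ |
| $\beta$ | from each agent of $\mathcal A$ to $w$ |
| $\beta+1$ | from $w$ to $r$ |
| $\theta$ | from each agent other than $h$ to $h$ |
| $\theta+1$ | from $h$ to all other agents |
| $\ge2\theta+2$ | all edges |

In Part 3 we choose $M$ and multiples of three $3\le\alpha<\alpha'\le M<\theta$, and we set $\beta=\alpha+1$. We compare $\mathcal G=\mathcal G_{\alpha,\beta}$ with $\hat{\mathcal G}=\mathcal G_{\alpha',\beta}$. In each sequence the listed iterations are distinct.

Information present at a time at most $\theta$ reaches everyone by time $\theta+2$. Information present at a time in $[\theta+1,2\theta+2]$ reaches everyone by time $2\theta+3$. Also, $(r,0)$ first reaches $u$ at time $\theta+2$. The flooding time is therefore exactly $\Delta$.

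**Part 1: On $\mathcal G$ we have $\tau_r^*\le\alpha+3\le M$.** The past of $(r,\alpha+3)$ contains $(i,1)$ for every $i$. So for every nonempty $S'$, the set $\Gamma(S')$ contains all neighbors of $S'$ in $\mathcal G(0)$. There are four cases.

- If $S'$ meets $\mathcal A$, or meets both $S$ and $Q$, then $\Gamma(S')=\mathcal V\setminus S'$.
- If $S'$ is a proper subset of $S$ or of $Q$, then $|\Gamma(S')|\ge t+1$.
- If $S'=Q$, then $\Gamma(S')\supseteq\mathcal A\cup\{u\}$.
- If $S'=S$, the transmission from $u$ at iteration $\alpha$ is useful and not $S$-confirmed. Moreover $(j,\alpha+1)\in\mathcal P_S$ for all $j\in\mathcal A$, since $\beta=\alpha+1$. The second term of (1) gives $B(S)\ge1+t$.

Hence $\kappa(r,\alpha+3)>t$.

**Part 2: On $\hat{\mathcal G}$, the set $\mathcal A$ traps $S$ at $(r,2\theta+2)$.** The last events of $u$ and $w$ in the past of $(r,2\theta+2)$ are at time $\theta$. Thus $\mathcal P_S$ consists of the events of $S$ up to time $\theta$, those of $\mathcal A$ up to time $\beta$, and those of $Q$ at time $0$.

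Redirect the transmissions of iterations $\beta+1$ and $\alpha'$ from $r$ to $h$. They end outside $\mathcal P_S$ both before and after this change, so (T1) holds. Conditions (T2) and (T3) can be read off the table.

Apply Lemma 4 to the two vectors with $(x_w,x_r)=(a,b)$ and $(b,a)$ and all other entries $a$. It shows that on $\hat{\mathcal G}$ the crossing transcript has the same law under $\mathbf x$ and $\tilde{\mathbf x}$.

**Part 3: Choice of $M$, $\alpha$ and $\alpha'$.** On either sequence, write the crossing transcript of $S$ at $(r,2\theta+2)$ as $Z=(U,Y)$. Here $U$ consists of the two messages sent by $u$ in iterations $1,\dots,\theta$, and $Y$ is the rest. Let $W$ list all messages sent or received by $u$ at iteration $0$, including those exchanged with $w$.

The variable $Y$ is a function of $W$, the initial values, and the seeds of the agents other than $u$. This function is the same on both sequences, because $r$ is silent in iterations $1,\dots,\theta-1$. Hence $(W,Y)$ has the same law on $\mathcal G$ and $\hat{\mathcal G}$.

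Given $W$, the seed of $u$ is independent of the other seeds, and $u$ receives nothing more up to time $\theta$. So the conditional law of $U$ given $(W,Y)$ is a kernel $q_\gamma(\cdot\mid W)$, where $\gamma$ is the iteration at which $u$ sends to $r$. This kernel may depend on $\theta$, but it does not depend on $\beta$ or $x_w$.

Since messages are finite, $W$ takes countably many values. Its law does not depend on $\alpha$, $\beta$ or $\theta$. Choose a finite set $\mathcal W$ of its possible values such that $\Pr(W\notin\mathcal W)\le\varepsilon/4$ under both $\mathbf x$ and $\tilde{\mathbf x}$. On $\mathbb R^{\mathcal W}$ define the seminorms

$$
\|v\|_{(\gamma)}=\sum_m\Big|\sum_{\omega\in\mathcal W}q_\gamma(m\mid\omega)\,v_\omega\Big|\le\|v\|_1,
$$

where $m$ ranges over the values of $U$.

On the unit sphere of $\|\cdot\|_1$, these are 1-Lipschitz functions with values in $[0,1]$. By the Arzelà–Ascoli theorem, the family of all such functions is totally bounded. So there is an $n$, depending only on $|\mathcal W|$ and $\varepsilon$, such that among any $n$ of them two differ by at most $\varepsilon/4$ everywhere.

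Put $M=3n$. For every $\theta>M$, there are $\alpha<\alpha'$ in $\{3,6,\dots,3n\}$ with

$$
\|v\|_{(\alpha)}\le\|v\|_{(\alpha')}+\tfrac{\varepsilon}{4}\|v\|_1\qquad\text{for all }v.\tag{6}
$$

**Part 4: Comparison of the two sequences.** With these choices, define

$$
v^y_\omega=\Pr\nolimits_{\mathbf x}(W=\omega,\,Y=y)-\Pr\nolimits_{\tilde{\mathbf x}}(W=\omega,\,Y=y),\qquad\omega\in\mathcal W.
$$

Then $\sum_y\|v^y\|_1\le2$. Let $d$ and $\hat d$ be the $\ell^1$ distances between the laws of $Z$ under $\mathbf x$ and $\tilde{\mathbf x}$, on $\mathcal G$ and on $\hat{\mathcal G}$ respectively. Discarding the event $W\notin\mathcal W$ changes each distance by at most $\varepsilon/2$, so

$$
d\le\sum_y\|v^y\|_{(\alpha)}+\frac\varepsilon2,\qquad \sum_y\|v^y\|_{(\alpha')}\le\hat d+\frac\varepsilon2 .
$$

Part 2 gives $\hat d=0$, and (6) then gives $d\le3\varepsilon/2$.

By Lemma 3(a), $\mathcal I_r(2\theta+2)$ is obtained from $Z$ through a kernel that does not depend on $x_w$. Its two laws on $\mathcal G$ thus have total variation distance at most $d/2\le\varepsilon$. Since $2\theta+2=2\Delta-2$, the proof is complete. ∎

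**Remark 6.** Take $\varepsilon<1/3$ and let $\Delta$ grow. For $t\le N-3$, no $t$-confidential algorithm with finite messages can guarantee the correct output, even with probability $2/3$, by time $\tau_r^*+c\Delta+c'$ with $c<2$. This holds even if $c'$ depends on $N$ and on the algorithm.

**Remark 7.** In the proof, $u$ and $w$ face a conditional disclosure of secrets in the sense of [16]. The condition compares two unbounded time stamps, and their only direct exchange takes place at iteration $0$. Chor and Kushilevitz [18] found a related obstruction for secret sharing over countable domains, where the set of secrets is infinite. Here the initial values may be single bits, and the obstruction comes from the timing of the network.

### C. Complexity Analysis

By Remark 3, finite messages suffice for grid values if optimality is wanted only up to a fixed time. Efficient computation is a separate obstacle, already at time 2.

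**Theorem 5.** Given $N$, $t$, $r$, $\mathcal G(0)$ and $\mathcal G(1)$, deciding whether $\tau_r^*\le2$ is coNP-complete. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no probabilistic algorithm that takes $N$ and $t$ as parameters and runs in time polynomial in $N$ per iteration is both $t$-confidential and always correct at time 2 for every agent $r$ with $\tau_r^*\le2$. This holds already for $\mathcal X=\{0,1\}$.

*Proof:* By Remark 4, $\tau_r^*\le2$ is equivalent to $\kappa(r,2)>t$. A set $S$ witnesses the opposite inequality, so the problem is in coNP.

We reduce from the NP-complete problem of deciding whether a graph $(U,E)$ has a clique of size $c$, where $3\le c\le|U|$ [19]. By adding disjoint edges, we may assume that $t:=|E|-\binom c2\ge c$. The agents are the elements of $U$ and $E$, an agent $r$, and three further sets $\mathcal D,\mathcal Y,\mathcal Z$ of sizes $t-c$, $t$ and $t+1$. Put $Q=U\cup\mathcal D\cup\mathcal Y\cup\{r\}$.

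The graph $\mathcal G(0)$ has the following edges:

- all edges within $Q$;
- an edge to each $f\in E$ from its two endpoints and from every agent of $\mathcal D\cup\mathcal Z$;
- an edge from each $f\in E$ to every agent of $\mathcal Y$.

In $\mathcal G(1)$, all other agents send to $r$.

If $r\in S$, then $\Gamma(S)=\mathcal V\setminus S$. If $r\notin S$, then $\Gamma(S)$ is the set of in-neighbors of $S$ in $\mathcal G(0)$ that lie outside $S$, and $\Gamma(S)\subseteq\Omega_0(S)$. In the latter case, $B(S)\le t$ holds exactly when $|\Gamma(S)|\le t$ and each member of $S$ has at most $t$ out-neighbors outside $S$ in $\mathcal G(0)$.

Suppose there is a clique of size $c$. Let $S$ consist of $\mathcal Z$ and the edges of the clique. Then $\Gamma(S)$ consists of $\mathcal D$ and the clique's vertices, so it has size $t$. Every member of $S$ has exactly $t$ out-neighbors outside $S$. Thus $B(S)=t<N-|S|$, and $\kappa(r,2)\le t$.

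Conversely, let $S$ be nonempty with $B(S)\le t$ and $B(S)<N-|S|$. Then $r\notin S$. We claim that $S$ does not meet $Q$. If it did, then $\Gamma(S)\supseteq Q\setminus S$. Since $|\mathcal Y\cup\{r\}|>t$, the set $S$ would meet $\mathcal Y$, giving $\Gamma(S)\supseteq E\setminus S$. Since $|E|>t$, it would then meet $E$, giving $\Gamma(S)\supseteq\mathcal Z\setminus S$. Altogether $\Gamma(S)=\mathcal V\setminus S$, a contradiction.

Thus $S\subseteq E\cup\mathcal Z$. It meets $\mathcal Z$, since otherwise $\Gamma(S)\supseteq\mathcal Z$. The bound on out-neighbors now gives $|E\setminus S|\le t$, so $S$ contains at least $\binom c2$ edges. Their endpoints lie in $\Gamma(S)$ together with $\mathcal D$, so there are at most $c$ endpoints. These form a clique of size $c$. This proves coNP-completeness.

For the consequence, simulate the supposed algorithm on this instance. Give one agent other than $r$ a uniformly random bit, and give all others $0$. If there is no clique, $r$ is always correct at time 2. If there is a clique, Theorem 2 shows that $r$ fails to output the correct average with probability at least $1/2$. The clique problem would therefore be in RP. ∎

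## V. Illustration of the Results

We work out two examples with $t=1$.

**A directed ring.** Let every $\mathcal G(k)$ be the same directed ring, a fact that the agents do not know. Then $\Delta=N-1$ and $\tau_c=1$, so Algorithm 2 finishes by time $2N-1$. We show that $\tau_r^*=N+1$.

At $\tau=N$, let $i$ be the successor of $r$. Then $\mathcal P_{\{i\}}=\{(i,0),(i,1),(r,0)\}$ and $B(\{i\})=1$. So $\kappa(r,N)\le1$.

At $\tau=N+1$, all events up to time 2 lie in $\mathcal C$. Every nonempty proper set $S$ therefore has an in-neighbor $j\in\Gamma(S)\setminus\Omega_0(S)$, which settles the case $|S|=N-1$. If $S$ is not an arc, it has two such in-neighbors. If $S$ is an arc with $|S|\le N-2$, its last agent sends at iteration $0$ to an agent outside $S\cup\{j\}$. Whether or not this transmission is $S$-confirmed, (1) gives $B(S)\ge2$. Hence $\kappa(r,N+1)>1$.

In Algorithm 1, the successor of $r$ releases the relevant value at time 2, although a receipt for its first message would take until time $N$ to return. It is enough for it to learn that $r$ did not receive that message.

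**A network that becomes well connected late.** Let the first $n$ graphs be a bidirectional star and all later graphs be complete. Then $\tau_c=n+1$. By Theorems 2 and 3, no confidential algorithm gives any agent information about the other initial values by time $n$.

The algorithm of [1] converges on the fixed star for every $K$ [1, Theorem 1]. For large $n$, its estimates at time $n$ are therefore close to $\bar x$. It follows that no choice of $K$ makes it 1-confidential in the sense of Definition 1. This is consistent with [1], whose guarantee assumes an honest contact by iteration $K$.

## VI. Conclusions

We determined the earliest time at which an agent can learn the average with perfect confidentiality on an unknown time-varying directed graph, when senders know only their out-degrees. It is the first time at which the certified connectivity of the agent's past exceeds $t$. Nothing can be learned before that time, and messages of unlimited precision deliver the exact average at that time. For grid values and $t\le N-3$, the worst-case cost of finite messages is two flooding times, up to an additive constant that depends on the algorithm. Statistical confidentiality, active adversaries, and graph sequences that react to the execution are not covered by these results.
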